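# Approximating Nash Equilibria in Multi-Adversarial Team Markov Games with Arbitrary Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-horizon Multi-Adversarial Team Markov Game, uncoordinated players with a common reward face several independent adversaries. Maddila, Sabbadin and Vinyals gave a polynomial-time algorithm for $\varepsilon$-Nash equilibria when transitions are additive and expected rewards can be evaluated exactly. They asked whether additivity is needed. This paper removes both assumptions. For arbitrary transitions and any number of players, we compute from simulated episodes an $\varepsilon$-Nash equilibrium of the game with each player's reward scaled to $[0,1]$. The running time is quasi-polynomial for fixed horizon and precision. The same algorithm is fully polynomial as soon as the adversaries enter the transitions additively, whatever the effect of the team. We also prove that allowing any other pattern of interaction makes the problem PPAD-hard. Under standard hypotheses, neither the quasi-polynomial time nor the scaling can be avoided.

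## 1 INTRODUCTION

Adversarial team games oppose an adversary to players who share a reward but randomise independently [von Stengel and Koller, 1997]. Their Nash equilibria (NE) can be approximated in time polynomial in the game parameters and $1/\varepsilon$ [Anagnostides et al., 2023]. This remains true with several independent adversaries [Maddila et al., 2026a].

Maddila et al. [2026b] studied the dynamic version, the Finite-Horizon Multi-Adversarial Team Markov Game (FH-MATMG). Here the adversaries interact through the state, and the problem is PPAD-hard at inverse-polynomial precision. Their main theorem restores polynomial time under two assumptions. Transitions must be *additive*, that is, mixtures of kernels that each depend on one player. Expected rewards must also be computable exactly. The authors leave open whether additivity is necessary, and whether simulation of the game suffices.

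Additivity is restrictive. It excludes a patrol that succeeds only if two guards act together, a poacher who is caught on meeting a guard, and a stock that collapses when enough boats fish at once. This leads to our question: *How efficiently can NE of an FH-MATMG with many players be approximated when nothing is assumed about its transitions?*

**Original contributions.** Let $N$ be the total number of actions, $S$ the number of states, $H$ the horizon and $m$ the number of adversaries. Each adversary's reward has range $1$, and the team's has range $m$.

*First*, for every FH-MATMG we find a policy from which no adversary can gain more than $\varepsilon$ and no team member more than $m\varepsilon$. Up to polynomial factors, this takes time
$$\exp\!\big(O\big((H^2/\varepsilon)^{16}\log^8(NS)\big)\big)$$
and uses only simulated episodes (Theorem 3). The number of players enters the exponent only through $\log N$. The key step is a continuous, low-dimensional description of the joint reaction of all adversaries to the team.

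*Second*, the same algorithm finds an $\varepsilon$-NE in fully polynomial time under *adversary-additive* transitions, which may depend arbitrarily on the team's joint action (Theorem 1). This strictly contains the main theorem of Maddila et al. [2026b].

*Lastly*, we prove limits on both results. Among classes of transitions generated by mixing, adversary-additivity is the exact boundary of fully polynomial approximation, unless PPAD is easy (Theorem 2). For arbitrary transitions, lowering the team's tolerance from $m\varepsilon$ to $m^{1-c}\varepsilon$ makes the problem PPAD-hard at constant precision and horizon (Proposition 3).

## 2 RELATED WORK

Backward induction over stage games, or Nash-VI, is the usual method for finite horizons [Kearns et al., 2000]. Switching-control or additive transitions keep the stage games tractable in zero-sum polymatrix Markov games [Kalogiannis and Panageas, 2023, Park et al., 2023] and in FH-MATMGs [Maddila et al., 2026b]. Our polynomial case adapts the stage-game transformation of the last paper. It then applies successive linearisation, a standard method in composite optimisation [Cartis et al., 2011]. The resulting $\varepsilon^{-2}$ iteration bound was obtained for polymatrix games with independent adversaries by Hollender et al. [2025]. Two-team games with interacting adversaries are PPAD-hard at inverse-polynomial precision [Anagnostides et al., 2026, Bernasconi et al., 2026].

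For arbitrary transitions, the best published bound we know comes from enumerating sampled strategies in each stage game [Lipton et al., 2003, Babichenko et al., 2014]. It is exponential in the number of players. For general succinct games, even constant precision is PPAD-hard [Rubinstein, 2018]. Kearns and Mansour [2002] handle large populations by assuming that each player has small influence. We make no such assumption.

Our proof borrows several ideas. That few independent players can be pivotal is due to Fudenberg et al. [1998] and Al-Najjar and Smorodinsky [2000]. Sugaya and Wolitzky use an information-theoretic version in repeated games. Our low-dimensional reaction uses the exponentially shifted distances of Miller et al. [2013, 2015]. Bounding topological dimension by covering numbers is in the spirit of Lindenstrauss and Weiss [2000].

Kalogiannis et al. [2024] learn stationary equilibria against a single adversary. Our exploration scheme follows the optimism of Brafman and Tennenholtz [2002], with stored access policies as in Daskalakis et al. [2023].

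## 3 FINITE-HORIZON MULTI-ADVERSARIAL TEAM MARKOV GAMES

**Definition 1** (FH-MATMG [Maddila et al., 2026b]). *A game $\Gamma$ has a set $\mathcal S$ of $S$ states, a team $\mathcal N$ of $n\ge1$ players with action sets $\mathcal A_i$, and a set $\mathcal M$ of $m\ge1$ adversaries with action sets $\mathcal B_j$. Play starts from a distribution $\rho$ and lasts $H$ steps. If $(a,b)$ is played in state $s$, adversary $j$ receives $r_j(s,a,b_j)\in[0,1]$, each team member receives $-\sum_j r_j(s,a,b_j)$, and the next state is drawn from $\mathbb P(\cdot\mid s,a,b)$.*

We write $N=\sum_i|\mathcal A_i|+\sum_j|\mathcal B_j|$. The letter $i$ denotes a team member, $j$ an adversary and $k$ any player.

**Policies.** A mixed profile $z=(x,y)$ consists of independent mixed strategies $x_i$ and $y_j$. A policy $\mathbf z=(z^{s,h})$ gives a mixed profile for each state and step. Functions of pure profiles extend to mixed profiles by expectation. If $f$ takes values in an interval of length $c$, coupling the players' actions gives
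$$|f(z)-f(z')|\le \tfrac c2\|z-z'\|_1. \tag{1}$$

**$\varepsilon$-NE.** A player's *gap* is the largest increase in expected total reward from $\rho$ that it can obtain by changing its own policy. A policy is an $\varepsilon$-NE if all gaps are at most $\varepsilon$.

**Normalised $\varepsilon$-NE.** To put all rewards in $[0,1]$, replace the team's reward by
$$r_0(s,a,b)=1-\frac1m\sum_j r_j(s,a,b_j).$$
A *normalised $\varepsilon$-NE* is an $\varepsilon$-NE for these rewards. In the original units, adversary gaps are at most $\varepsilon$ and team gaps at most $m\varepsilon$. In particular, a normalised $(\varepsilon/m)$-NE is an $\varepsilon$-NE.

Our algorithm needs just one of the following two forms of access.

**Assumption 1** (Episodic access). *The algorithm can run episodes from $\rho$. At each step it sees the state, chooses a pure profile and observes the rewards.*

**Assumption 2** (Polynomial Expectation Property, PEP). *Expected rewards and transition probabilities under any rational mixed profile can be computed in polynomial time.*

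We write $\mathrm{poly}(\Gamma)$ for a polynomial in $N$, $S$, $H$ and the bit size of the supplied data. Drawing from a rational distribution counts as a polynomial-time operation.

## 4 APPROXIMATE NE COMPUTATION IN FULLY POLYNOMIAL TIME

This section determines how far additivity can be relaxed while keeping the running time polynomial in $1/\varepsilon$.

### 4.1 THE EASY CASE: ADVERSARY-ADDITIVE TRANSITIONS

**Definition 2.** *Transitions are* adversary-additive *if there are real-valued functions $\mathbb P_0$ and $(\mathbb P_j)_{j\in\mathcal M}$ such that*
$$\mathbb P(s'\mid s,a,b)=\mathbb P_0(s'\mid s,a)+\sum_j\mathbb P_j(s'\mid s,b_j).$$

Additive transitions have this form, with the further restriction that $\mathbb P_0$ splits over team members. The algorithm is not given the decomposition.

**Theorem 1.** *Let $\Gamma$ have adversary-additive transitions and let $\varepsilon,\gamma\in(0,1)$. Under episodic access, an $\varepsilon$-NE can be computed with probability at least $1-\gamma$ in time $\mathrm{poly}(\Gamma,1/\varepsilon,\log(1/\gamma))$. Under the PEP, it can be computed deterministically in time $\mathrm{poly}(\Gamma,1/\varepsilon)$.*

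This follows from Theorem 3 below, applied with precision $\varepsilon/m$.

### 4.2 THE HARD CASE: PPAD-HARDNESS FOR EVERY OTHER PATTERN

Additive transitions are mixtures of one-player kernels. We now allow mixtures of other building blocks.

**Definition 3** (Patterns). *A* pattern *has finitely many slots, each of type "team" or "adversary" and each with a finite set of labels. It maps every tuple of labels to a rational distribution over a finite set of outcomes. It is adversary-additive if this map decomposes as in Definition 2.*

*A* copy *of a pattern assigns distinct players of the right types to its slots, maps their actions to labels, and maps outcomes to states. For a set $\Lambda$ of patterns, FH-MATMG$(\Lambda)$ is the class of games whose rewards satisfy the PEP and whose kernel at each state is an explicitly given mixture of copies of patterns in $\Lambda$.*

We reduce from the following result.

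**Fact 1** [Rubinstein, 2018]. *There is a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-NE is PPAD-hard in bipartite polymatrix games of degree $3$, with two actions per player and payoffs scaled to $[0,1]$.*

**Theorem 2.** *If every pattern in $\Lambda$ is adversary-additive, an $\varepsilon$-NE of any game in FH-MATMG$(\Lambda)$ can be computed in time $\mathrm{poly}(\Gamma,1/\varepsilon)$. Otherwise the problem is PPAD-hard for inverse-polynomial $\varepsilon$, even with $H=2$ and at most two actions per player.*

*Proof.* Copies and mixtures preserve adversary-additivity, and explicit tables satisfy the PEP. So Theorem 1 gives the first claim.

Now let $\kappa\in\Lambda$ not be adversary-additive, and fix reference labels $c^0$. Suppose that, for every adversary slot $t$, the difference $\kappa(c)-\kappa(c^0_t,c_{-t})$ were unaffected by a change in any one other slot. It would then depend only on $c_t$. Resetting the adversary slots one at a time would give the decomposition of Definition 2, a contradiction.

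Hence there are an adversary slot $t$, another slot $t'$, two labels for each (called $0$ and $1$), fixed labels for the remaining slots, and an outcome $o$ of probability
$$\theta\, c_tc_{t'}+\theta_1c_t+\theta_2c_{t'}+\theta_0,\qquad\theta\ne0.$$

Take a game from Fact 1 with sides $V_1,V_2$, edge set $E$ and actions $c_k\in\{0,1\}$. Up to terms independent of $c_k$, player $k$ has payoff
$$c_k\Big(w_k+\sum_{k'\sim k}w_{kk'}c_{k'}\Big),\qquad |w_k|,|w_{kk'}|\le2.$$
We build a game with horizon $2$.

- The players of $V_1$ are adversaries, and those of $V_2$ have the type of slot $t'$. One-action players fill the remaining slots. We add one more one-action team member and a one-action adversary $\star$.
- The states are the initial state $s_0$, a state $\perp$, and a state $s_e$ for each edge.
- At $s_0$, an edge $e$ is drawn uniformly and its endpoints fill slots $t$ and $t'$ in a copy of $\kappa$. Outcome $o$ leads to $s_e$, and all other outcomes lead to $\perp$.
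- Every other state uses a copy that sends all outcomes to $\perp$.

For $k\in V_1\cup V_2$, set $g_k(s_e)=|E|w_{kk'}/\theta$ if $e=\{k,k'\}$, and $g_k=0$ at the other non-initial states. The expectation of $g_k$ at step 2 equals
$$\sum_{k'\sim k}w_{kk'}c_kc_{k'}+w'_kc_k$$
for some constant $w'_k$, plus terms involving only the neighbours of $k$. Set $g_k(s_0,c_k)=(w_k-w'_k)c_k$, and let $G_k$ be the expected total of $g_k$ over both steps. Then $G_k$ depends only on $k$ and its neighbours. It differs from the polymatrix payoff of $k$ by terms independent of $c_k$.

Each adversary $k\in V_1\cup V_2$ receives reward $\frac12+\lambda g_k$. If $V_2$ consists of team members, $\star$ receives $\frac12-\lambda\sum_{k\in V_2}g_k$ at $s_0$ and $\frac12-\lambda\sum_{k\in V_1\cup V_2}g_k$ elsewhere. All remaining adversary rewards are zero. No adversary's reward depends on another adversary's action, and an inverse-polynomial $\lambda>0$ keeps these rewards in $[0,1]$.

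When $V_2$ belongs to the team, the team's expected total is, up to a constant,
$$\lambda\sum_{k\in V_2}G_k-\lambda\sum_{k\in V_1}g_k(s_0,c_k).$$
Since the graph is bipartite, the action of $i\in V_2$ appears only in the term $G_i$. Thus in both cases the gap of each $k\in V_1\cup V_2$ is $\lambda$ times its polymatrix regret. A $\lambda\varepsilon_0$-NE therefore yields an $\varepsilon_0$-NE of the polymatrix game. □

## 5 ARBITRARY TRANSITIONS FH-MATMG

Theorem 2 concerns inverse-polynomial precision. We now show that at fixed precision and horizon, all FH-MATMGs can be solved in quasi-polynomial time. Sections 5.1 and 5.2 use the normalised team reward $r_0$.

### 5.1 NASH-VI FOR ARBITRARY FH-MATMG

Fix $\varepsilon\in(0,1)$ and set
$$\frac1\eta=\Big\lceil\frac{14H^2}{\varepsilon}\Big\rceil,\qquad \zeta=\frac{\eta^2}{384N^2},\qquad \mu=\frac{\varepsilon}{6SH^2},\qquad \ell=\lceil\log_2(16NS)\rceil.$$

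**Definition 4** (Stage game). *Given a state $s$ and vectors $v_l\in[0,H-1]^{\mathcal S}$ for $l\in\{0\}\cup\mathcal M$, let*
$$u_l(a,b)=\frac1H\Big(r_l(s,a,b)+\sum_{s'}\mathbb P(s'\mid s,a,b)\,v_l(s')\Big)\in[0,1].$$
*In the stage game $\mathcal G_s(v)$, adversary $j$ has payoff $u_j$ and each team member has payoff $u_i=u_0$. We write $\phi_j(a,b_j)=r_j(s,a,b_j)/H$ for the immediate part of $u_j$. The regret of player $k$ is $\mathrm{reg}_k(z)=\max_c u_k(c,z_{-k})-u_k(z)$.*

No zero-sum relation between the vectors $v_l$ is required. The algorithm sees a stage game only through *estimates* of $u_l$ and $\phi_j$ at mixed profiles. Estimates have error at most $\zeta$ and $O(\log(1/\zeta))$ bits.

Each stage game is solved by searching two lists of profiles. The *short list*, built in Appendix A, handles the adversary-additive case.

**Proposition 1.** *The short list can be generated with $\mathrm{poly}(N,1/\eta)$ time and estimates. If transitions are adversary-additive, it contains a profile with all regrets at most $\eta$.*

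The *long list* handles the general case. It consists of small modifications of certain baseline profiles.

**Definition 5** (Corrections). *Let $\beta$ be a mixed profile, let $K$ and $1/\delta$ be positive integers, and put $T=\ell/\delta^2$. Write each $\beta_k$ as the average of $T$ copies of itself. A $(K,\delta)$-correction of $\beta$ is obtained by replacing at most $2KT$ of these copies, counted over all players, by pure actions.*

A correction is specified by a multiset of at most $2KT$ player–action pairs. So the number of corrections is at most
$$(N+1)^{2KT}\le\exp(2K\ell^2/\delta^2). \tag{2}$$

Fix a pure team profile $a^0$. Let $Q_\delta$ be the set of team profiles that are $(\eta^{-2},\delta)$-corrections of $a^0$, and set
$$Q=Q_{\eta/16},\qquad L=515\,\ell^2/\eta^4,\qquad d=21L^3,\qquad R=md/\eta.$$
For each $q\in Q$ and adversary $j$, let $b_j^q$ be an action that maximises the estimate of $\phi_j(q,\cdot)$.

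**Definition 6** (Long list). *For $\omega\in\Delta(Q)$, the* baseline *$\beta^\omega$ is the profile in which team member $i$ plays $a_i^0$ and each adversary $j$ independently plays the mixture $\sum_q\omega_q b_j^q$. The long list consists of all $(2\ell/\eta^2,\eta)$-corrections of the baselines $\beta^\omega$ for which $\omega$ has at most $d$ nonzero entries, all multiples of $1/R$.*

---

**Algorithm 1: Nash-VI with exploration**

Start with the set of *known* pairs $\mathcal K=\emptyset$. Under the PEP, start instead with $\mathcal K=\mathcal S\times[H]$.

1. Set $\hat V_{l,H+1}=0$ for all $l\in\{0\}\cup\mathcal M$. For $h=H,\dots,1$ and each state $s$:
   - If $(s,h)\notin\mathcal K$, let $z^{s,h}$ be any pure profile and set every $\hat V_{l,h}(s)=H-h+1$.
   - Otherwise, let $z^{s,h}$ be the output of Algorithm 2 on $\mathcal G_s(\hat V_{\cdot,h+1})$. Set $\hat V_{l,h}(s)$ to $H$ times an estimate of $u_l(z^{s,h})$, clipped to $[0,H-h+1]$.
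2. For each pair outside $\mathcal K$, estimate within $\mu$ the probability that $\mathbf z$ visits it.
3. If one of these estimates is at least $2\mu$, add that pair to $\mathcal K$, store $\mathbf z$ as its *access policy*, and go to line 1. Otherwise return $\mathbf z$.

**Algorithm 2: StageSolver**

Go through the short list and then, if needed, generate and go through the long list. Return the first profile whose estimated regrets are all at most $5\eta$.

---

We can now state the main result.

**Theorem 3.** *Let $\Gamma$ be any FH-MATMG and let $\varepsilon,\gamma\in(0,1)$. Under episodic access, with probability at least $1-\gamma$, Algorithm 1 returns a normalised $\varepsilon$-NE of $\Gamma$ in time*
$$\mathrm{poly}(\Gamma,\log(1/\gamma))\cdot\exp\!\big(O\big((H^2/\varepsilon)^{16}\log^8(NS)\big)\big).$$
*If the transitions are adversary-additive, the time bound improves to $\mathrm{poly}(\Gamma,1/\varepsilon,\log(1/\gamma))$. Under the PEP, the algorithm is deterministic, both bounds hold without $\gamma$, and the equilibrium guarantee holds from every state and step.*

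### 5.2 PROOF OF THE MAIN THEOREM

We first show that the long list always contains an approximate equilibrium. We then prove that Algorithm 1 is correct and bound its running time.

**The long list contains an approximate equilibrium**

Few players can be pivotal for the team's payoff or for the next state. This suggests that most team members can keep their default action, and that most adversaries can maximise their immediate reward.

The difficulty is that all $m$ adversaries still react to the team strategy $x$. A fixed-point argument needs this reaction to be continuous. But replacing $x$ by a sparse approximation then moves every adversary slightly, and the transition function can add up these $m$ changes. Lemma 2 resolves this with a continuous reaction whose relevant values lie in few simplices of low dimension. Those can be enumerated at precision $\eta/m$.

We begin with a sampling lemma, which also applies to the team alone.

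**Lemma 1** (Sampling). *Let $z_k=(1-p_k)\beta_k+p_k\sigma_k$, where $\beta_k,\sigma_k$ are mixed strategies, $p_k\in[0,1]$ and $\sum_kp_k\le K$. Let $\mathcal F$ be a family of at most $2N$ functions from pure profiles to $[0,1]$. Then some $(K,\delta)$-correction $\hat z$ of $\beta$ satisfies $|f(\hat z)-f(z)|\le\delta$ for all $f\in\mathcal F$.*

*Proof.* Independently for each player $k$ and each $t\in\mathbb Z_T$, let $\psi_{k,t}$ be $\beta_k$ with probability $1-p_k$, and otherwise a pure action drawn from $\sigma_k$. Put $\hat z_k=\frac1T\sum_t\psi_{k,t}$. By Markov's inequality, more than $2KT$ replacements occur with probability at most $1/2$.

For concentration we use the averaging argument of Hoeffding [1963]. Given a shift $\theta_k\in\mathbb Z_T$ for each player, let
$$A_\theta=\frac1T\sum_t f\big((\psi_{k,t+\theta_k})_k\big).$$
This is an average of $T$ independent variables in $[0,1]$ with mean $f(z)$. Hence $\mathbb E\,e^{\lambda(A_\theta-f(z))}\le e^{\lambda^2/(8T)}$ for all real $\lambda$. By multilinearity, $f(\hat z)$ is the average of $A_\theta$ over all $\theta$, so Jensen's inequality gives the same bound for $f(\hat z)$. Therefore
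$$\Pr\big[|f(\hat z)-f(z)|>\delta\big]\le2e^{-2T\delta^2}=2e^{-2\ell}.$$
The total failure probability is at most $1/2+4Ne^{-2\ell}<1$. □

Let $X$ be the set of mixed team profiles, and define
$$X^\circ=\Big\{x\in X:\sum_i\big(1-x_i(a_i^0)\big)\le\eta^{-2}\Big\},\qquad D(x,x')=\max_{j,\,b_j}|\phi_j(x,b_j)-\phi_j(x',b_j)|.$$
The function $D$ is a continuous pseudometric. Lemma 1, applied to the functions $\phi_j(\cdot,b_j)$, shows that every $x\in X^\circ$ is within $D$-distance $\delta$ of a point of $Q_\delta$.

**Lemma 2** (Low-dimensional reaction). *There is a continuous map $\omega:X\to\Delta(Q)$ such that, for every $x\in X^\circ$:*

*(a) $\omega(x)$ has at most $d$ nonzero entries;*

*(b) $\phi_j(x,\beta_j^{\omega(x)})\ge\max_{b_j}\phi_j(x,b_j)-\eta/2$ for every adversary $j$.*

*Proof.* Put $\tau=\eta/(16L)$. By (2),
$$\ln|Q|\le 512\,\ell^2/\eta^4\le L-3,\qquad \ln|Q_\tau|\le512\,\ell^2L^2/\eta^4\le L^3-2.$$
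Draw independent exponential variables $(\xi_q)_{q\in Q}$ of mean $1$. Define scores and weights by
$$Z_q(x)=\xi_q-\frac{D(x,q)}{\tau},\qquad \omega_q(x)\ \propto\ \max\Big\{0,\ Z_q(x)+1-\max_{q'}Z_{q'}(x)\Big\}.$$
The normalising sum is at least $1$, so $\omega$ is continuous on all of $X$.

Call a point *crowded* if more than $d$ of its scores exceed its maximum score minus $3$. We bound the probability that a fixed point is crowded. Scores are almost surely distinct, and for every real $t$,
$$\Pr[Z_q\ge t+3]\ge e^{-3}\Pr[Z_q>t].$$
We may assume $|Q|>d$. Take a set $I\subset Q$ of size $d$, condition on the scores outside $I$, and let $t$ be their maximum. By independence,
$$\Pr[\,t<Z_q<t+3\ \ \forall q\in I\,]\le(1-e^{-3})^d\,\Pr[\,Z_q>t\ \ \forall q\in I\,].$$
The event on the right says that $I$ holds the $d$ highest scores. These events are disjoint for different $I$. A crowded point satisfies the event on the left for some $I$. Averaging and summing over $I$, a fixed point is crowded with probability at most $(1-e^{-3})^d\le e^{-L^3}$, because $e^3<21$.

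Thus some point of $Q_\tau$ is crowded with probability at most $e^{-2}$. Also, $\max_q\xi_q>L-1$ has probability at most $|Q|e^{1-L}\le e^{-2}$. Fix a draw for which neither event occurs, and let $x\in X^\circ$.

For (a), choose $x'\in Q_\tau$ with $D(x,x')\le\tau$. Each score differs by at most $1$ between $x$ and $x'$. So $\omega_q(x)>0$ implies $Z_q(x')>\max_{q'}Z_{q'}(x')-3$. Since $x'$ is not crowded, at most $d$ indices qualify.

For (b), choose $q'\in Q$ with $D(x,q')\le\eta/16$. If $\omega_q(x)>0$, then $Z_q(x)>Z_{q'}(x)-1$, and hence
$$D(x,q)\le D(x,q')+\tau(\xi_q+1)\le\eta/16+\tau L=\eta/8.$$
The action $b_j^q$ is $2\zeta$-optimal for $\phi_j(q,\cdot)$. Its loss for $\phi_j(x,\cdot)$ is therefore at most $2\zeta+\eta/4\le\eta/2$. Averaging over $q$ proves (b). □

The map $\omega(\cdot)$ is used only in the analysis. The next lemma finds an equilibrium close to its own baseline.

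**Lemma 3** (Few departures from the baseline). *There is a profile $z=(x,y)$ with $x\in X^\circ$ and all regrets at most $\eta$, of the form*
$$z_k=(1-p_k)\beta_k^{\omega(x)}+p_k\sigma_k,\qquad \sum_kp_k\le2\ell/\eta^2.$$

*Proof.* For any profile $z=(x,y)$, write $\beta=\beta^{\omega(x)}$ and define the continuous functions
$$\Delta_k=\max_c u_k(c,z_{-k})-u_k(\beta_k,z_{-k}),\qquad p_k=1-\frac{\eta}{\max\{\eta,\Delta_k\}}\in[0,1).$$
Map $z$ to the set of profiles $\big((1-p_k)\beta_k+p_k\sigma_k\big)_k$ in which each $\sigma_k$ is a mixed best response to $z_{-k}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $z$.

At this point, $\mathrm{reg}_k(z)=(1-p_k)\Delta_k\le\eta$. If $p_k>0$, then $\Delta_k>\eta$ and $(1-p_k)\Delta_k=\eta$. So for every player,
$$p_k(1-p_k)\Delta_k^2\ge\eta^2p_k. \tag{3}$$

Generate a play of $z$ as follows. Each player independently draws a bit $\chi_k$ of mean $p_k$, and uses $\sigma_k$ if $\chi_k=1$ and $\beta_k$ otherwise. The next state $s'$ is then drawn from $\mathbb P$. Below we consider only players with $p_k>0$.

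*The team.* The covariance of the realised payoff $u_0$ with $\chi_i$ is $p_i(1-p_i)\Delta_i$. The standardised bits are orthonormal, so Bessel's inequality gives
$$\sum_ip_i(1-p_i)\Delta_i^2\le\mathrm{Var}(u_0)\le1.$$
By (3), $\sum_ip_i\le\eta^{-2}$. Since $1-x_i(a_i^0)\le p_i$, it follows that $x\in X^\circ$. In particular, Lemma 2 applies to $x$.

*The adversaries.* Let $\nu_j^0$ and $\nu_j^1$ be the laws of $s'$ given $\chi_j=0$ and $\chi_j=1$. Let $t_j$ be their total variation distance. By Lemma 2(b),
$$\Delta_j=\phi_j(x,\sigma_j)-\phi_j(x,\beta_j)+\langle\nu_j^1-\nu_j^0,\ v_j/H\rangle\le\eta/2+t_j.$$
As $\Delta_j>\eta$, this gives $t_j\ge\Delta_j/2$.

The unconditional law of $s'$ is at distance $(1-p_j)t_j$ from $\nu_j^1$ and $p_jt_j$ from $\nu_j^0$. Pinsker's inequality and (3) then bound the mutual information from below:
$$I(\chi_j;s')\ge2p_j(1-p_j)^2t_j^2+2(1-p_j)p_j^2t_j^2=2p_j(1-p_j)t_j^2\ge\eta^2p_j/2.$$
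The bits are independent, so $\sum_jI(\chi_j;s')\le I\big((\chi_j)_j;s'\big)\le\ln S$. Altogether,
$$\sum_kp_k\le(1+2\ln S)/\eta^2\le2\ell/\eta^2. \qquad\square$$

**Proposition 2.** *In every stage game, the long list contains a profile with all regrets at most $4\eta$. It can be generated with $\exp(O(\eta^{-16}\ell^8))$ time and estimates.*

*Proof.* Take $z$ from Lemma 3. By Lemma 2(a), $\omega(x)$ has at most $d$ nonzero entries. Round these up or down to multiples of $1/R$, keeping their sum equal to one. The result $\tilde\omega$ satisfies $\|\tilde\omega-\omega(x)\|_1\le d/R$.

Let $z'_k=(1-p_k)\beta_k^{\tilde\omega}+p_k\sigma_k$. Then $\|z'-z\|_1\le md/R=\eta$. By (1), all regrets at $z'$ are at most $2\eta$.

Apply Lemma 1 to $z'$ with $K=2\ell/\eta^2$ and $\delta=\eta$. Take for $\mathcal F$ the payoffs $u_k$ and the deviation payoffs $u_k(c,\cdot)$, at most $2N$ functions in all. We obtain a member of the long list with all regrets at most $4\eta$.

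There are at most $(|Q|(R+1))^d=\exp(O(L^4))$ choices of $\tilde\omega$. By (2), each has at most $\exp(4\ell^3/\eta^4)$ corrections. Finding all the actions $b_j^q$ takes at most $N|Q|$ estimates. Since $L^4=O(\eta^{-16}\ell^8)$, the bound follows. □

**Correctness of Algorithm 1**

Assume for now that all estimates have their stated accuracy. Regrets are then estimated within $2\zeta\le\eta$. By Proposition 2, Algorithm 2 always returns a profile, and its true regrets are at most $6\eta$.

Let $\Gamma_{\mathcal K}$ be the game that stops on reaching a pair $(s,h)\notin\mathcal K$ and then pays $H-h+1$ to every player. In this game, let $V_{k,h}(s)$ be player $k$'s value under the policy $\mathbf z$ of line 1, and let $V^*_{k,h}(s)$ be its best-response value. For team members, write $\hat V_{i,h}=\hat V_{0,h}$.

At unknown pairs, $V$, $V^*$ and $\hat V$ coincide. At known pairs, $\hat V_{k,h}(s)$ is within $H\zeta$ of $Hu_k(z^{s,h})$, and a one-step deviation increases the latter by at most $6H\eta$. Backward induction gives
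$$V_{k,h}\ge\hat V_{k,h}-(H-h+1)H\zeta,\qquad V^*_{k,h}\le\hat V_{k,h}+(H-h+1)H(6\eta+\zeta).$$
So all gaps in $\Gamma_{\mathcal K}$, from any state and step, are at most $7H^2\eta\le\varepsilon/2$. Under the PEP every pair is known, and this proves correctness.

Under episodic access, we compare the two games. Normalised rewards lie in $[0,1]$, so no deviation is worth more in $\Gamma$ than in $\Gamma_{\mathcal K}$. At termination, $\mathbf z$ visits each unknown pair with probability at most $3\mu$. Its values in the two games thus differ by at most $3\mu\cdot SH\cdot H=\varepsilon/2$. Hence $\mathbf z$ is a normalised $\varepsilon$-NE of $\Gamma$.

**Running time of Algorithm 1**

Line 1 is executed at most $SH+1$ times, and each execution solves at most $SH$ stage games. Propositions 1 and 2 bound the time and the number of estimates for each of them. With adversary-additive transitions, Proposition 1 shows that a member of the short list is accepted, so the long list is never generated. Under the PEP, each estimate is computed directly in polynomial time.

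Under episodic access, the access policy of a known pair $(s,h)$ reaches it with probability at least $\mu$. To estimate a payoff at $z$, we follow this policy. If it reaches $(s,h)$, we play a pure profile drawn from $z$. The observations $(r_l+v_l(s'))/H$ and $r_j/H$ are unbiased samples in $[0,1]$ of $u_l$ and $\phi_j$ at $z$. By the Chernoff and Hoeffding bounds, $O(\mu^{-1}\zeta^{-2}\log(2/\gamma'))$ fresh episodes give an estimate with failure probability at most $\gamma'$. Likewise, $O(\mu^{-2}\log(2/\gamma'))$ episodes suffice for each estimate in line 2.

Give the $t$-th estimate the failure probability $\gamma'=\gamma/(2t^2)$. With probability at least $1-\gamma$, all estimates are then accurate. Substituting $1/\eta=O(H^2/\varepsilon)$ and $\ell=O(\log(NS))$ completes the proof of Theorem 3. □

### 5.3 LIMITS OF THE MAIN THEOREM

For arbitrary transitions, Theorem 3 allows the team a gap of $m\varepsilon$, has an exponent polynomial in $H$, and is quasi-polynomial in $N$. Each feature has a corresponding lower bound.

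**Proposition 3.** *The following hold for FH-MATMGs that satisfy the PEP.*

*(a) For every fixed $c\in(0,1]$, it is PPAD-hard to find a policy with adversary gaps at most $\varepsilon_0$ and team gaps at most $m^{1-c}\varepsilon_0$, even when $H=2$ and $S=3$.*

*(b) Finding a normalised $\frac12$-NE is PPAD-hard when $m=2$ and $H$ is polynomial in $N$.*

*(c) Assume the Exponential Time Hypothesis for PPAD. For some constant $\varepsilon>0$, finding a normalised $\varepsilon$-NE requires time $N^{\log^{1-o(1)}N}$, even when $m=H=2$.*

*Proof.* (a) Take a game from Fact 1 with sides $V_1,V_2$, payoffs $\pi_k$ and $M$ players. Put $W=(2M)^{\lceil1/c\rceil}$. The team is $V_2$. The adversaries are $V_1$ together with $MW$ extra one-action players. Then $m\le2MW$, so $m^{1-c}\le W$.

At the initial state, $j\in V_1$ receives $\pi_j$, which depends only on $a$ and $b_j$. Play moves to an absorbing state $s_+$ with probability
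$$1-\frac1M\Big(\sum_{i\in V_2}\pi_i+\frac1W\sum_{j\in V_1}\pi_j\Big),$$
and otherwise to an absorbing state $\perp$. At $s_+$, each extra adversary receives $1$. All other adversary rewards are zero.

The team's expected total is $W\sum_{i\in V_2}\pi_i-MW$. So a team member's gap is $W$ times its polymatrix regret, and the gap of $j\in V_1$ equals its polymatrix regret. A policy as in (a) thus yields an $\varepsilon_0$-NE.

(b) and (c). We use the construction of Maddila et al. [2026b, Theorem 2], with a general horizon. The team has one player with one action. Two adversaries choose actions of a bimatrix game with payoffs in $[0,1]$, and move to an absorbing state that records both actions. They receive their bimatrix payoffs at each of the remaining $H-1$ steps. A normalised $\varepsilon$-NE gives an $\varepsilon/(H-1)$-NE of the bimatrix game.

That problem is PPAD-hard at inverse-polynomial precision [Chen et al., 2009], which proves (b). Under the hypothesis in (c), it requires time $N^{\log^{1-o(1)}N}$ at some constant precision [Rubinstein, 2016]. □

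## 6 CONCLUDING REMARKS

Fully polynomial approximation in FH-MATMGs needs neither exact expectations nor additivity within the team. Among classes generated by mixing patterns, it does need additivity in the adversaries, unless PPAD is easy. With no assumption on transitions, normalised equilibria can still be approximated in quasi-polynomial time whenever $H/\varepsilon$ is polylogarithmic, however many players there are.

The general algorithm is a complexity result and is not meant for practical use. We have not optimised its exponents, and a gap remains between the upper bound $\exp(O(\log^8(NS)))$ and the lower bound of Proposition 3(c). It is also open whether polynomially many episodes suffice for arbitrary transitions at fixed horizon and precision.

## References

N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92(2):318–342, 2000.

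I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, and S. McAleer. Algorithms and complexity for computing Nash equilibria in adversarial team games. In *EC*, 2023.

I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.

Y. Babichenko, S. Barman, and R. Peretz. Simple approximate equilibria in large games. In *EC*, 2014.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3, 2002.

C. Cartis, N. Gould, and Ph. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM Journal on Optimization*, 21(4), 2011.

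X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *COLT*, 2023.

D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? *Journal of Economic Theory*, 79(1), 1998.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

A. Hollender, G. Maystre, and S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. In *ICLR*, 2025. Full version: arXiv:2409.07398.

F. Kalogiannis and I. Panageas. Zero-sum polymatrix Markov games: Equilibrium collapse and efficient computation of Nash equilibria. In *NeurIPS*, 2023.

F. Kalogiannis, J. Yan, and I. Panageas. Learning equilibria in adversarial team Markov games: A nonconvex-hidden-concave min-max optimization problem. In *NeurIPS*, 2024.

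M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence. In *UAI*, 2002.

M. Kearns, Y. Mansour, and S. Singh. Fast planning in stochastic games. In *UAI*, 2000.

E. Lindenstrauss and B. Weiss. Mean topological dimension. *Israel Journal of Mathematics*, 115, 2000.

R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *EC*, 2003.

P. Maddila, R. Sabbadin, and M. Vinyals. Efficiently computing approximate Nash equilibria in multi-adversarial team games. In *AAMAS*, 2026a.

P. Maddila, R. Sabbadin, and M. Vinyals. Approximating Nash equilibria in finite-horizon multi-adversarial team Markov games. In *UAI*, PMLR 337:4232–4251, 2026b.

G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

G. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In *SPAA*, 2015.

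C. Park, K. Zhang, and A. Ozdaglar. Multi-player zero-sum Markov games with networked separable interactions. In *NeurIPS*, 2023.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47(3), 2018. arXiv:1405.3322.

T. Sugaya and A. Wolitzky. Repeated games with many players. Working paper.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21:309–321, 1997.

## A THE SHORT LIST FOR ADVERSARY-ADDITIVE TRANSITIONS

Fix a pure adversary profile $b^0$. For any stage game, define
$$U_j(a,b_j)=u_j(a,b_j,b^0_{-j})-u_j(a,b^0),\qquad F(a,b)=\frac1m\sum_jU_j(a,b_j)-u_0(a,b^0).$$
Then $F$ takes values in $[-2,1]$. Put $\alpha=\eta/(12N^2)$, so that $\zeta=\alpha\eta/32$. For a team profile $x$, let
$$F_x(x',y)=(1-n\alpha)F(x,y)+\alpha\sum_iF(x'_i,x_{-i},y).$$
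This function is affine in $x'$ and affine in $y$, and it is a convex combination of values of $F$. So $O(N^2)$ estimates give a function $\hat F_x$ of the same form with $|\hat F_x-F_x|\le3\zeta$ everywhere.

Starting from $x=a^0$, repeat the following steps $72N^2/\eta^2+1$ times.

1. By linear programming, find a saddle point $(x',y)$ of $\hat F_x$, where $x'$ minimises and $y$ maximises.
2. Add $(x,y)$ to the short list.
3. Round $(1-\alpha)x+\alpha x'$ to a team profile $x^+$ within $\ell_1$-distance $\zeta$, with $O(\log(N/\zeta))$ bits per entry. Replace $x$ by $x^+$.

**Proof of Proposition 1.** The construction takes polynomial time. Suppose now that the transitions are adversary-additive. Then
$$HU_j(a,b_j)=r_j(s,a,b_j)-r_j(s,a,b_j^0)+\big\langle\mathbb P_j(\cdot\mid s,b_j)-\mathbb P_j(\cdot\mid s,b_j^0),\ v_j\big\rangle.$$
Hence $U_j-u_j$ does not depend on $b_j$. Moreover, $F+u_0$ does not depend on $a$, since the reward terms and the $\mathbb P_0$ terms cancel. Writing $\Phi(x)=\max_yF(x,y)$, we obtain
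$$\min_{x''}F_x(x'',y)=\Phi(x)-\frac1m\sum_j\mathrm{reg}_j(x,y)-\alpha\sum_i\mathrm{reg}_i(x,y). \tag{4}$$

For any $y'$, both $F((1-\alpha)x+\alpha x',y')$ and $F_x(x',y')$ are expectations of $F(x'_J,x_{-J},y')$ over a random set $J$ of team members. In the first, each member joins $J$ independently with probability $\alpha$. In the second, $J$ is each singleton with probability $\alpha$ and is otherwise empty. The total variation distance between these two laws is
$$n\alpha\big(1-(1-\alpha)^{n-1}\big)\le n^2\alpha^2.$$
The two expectations therefore differ by at most $3n^2\alpha^2$. Using (1) for the rounding, and then the saddle-point property,
$$\Phi(x^+)\le\max_{y'}F_x(x',y')+3n^2\alpha^2+2\zeta\le\min_{x''}F_x(x'',y)+3n^2\alpha^2+8\zeta.$$

The last two terms sum to at most $\alpha\eta/2$, and $\alpha\le1/m$. By (4), if some regret at $(x,y)$ exceeds $\eta$, then $\Phi(x^+)\le\Phi(x)-\alpha\eta/2$. If this held at every iteration, $\Phi$ would fall by more than $3$, which is impossible. So some profile in the short list has all regrets at most $\eta$. □
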